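\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\def\A{\bm A}\def\E{\bm E}\def\F{\bm F}\def\G{\bm G}\def\I{\bm I}
\def\K{\bm K}\def\M{\bm M}\def\R{\bm R}\def\W{\bm W}\def\X{\bm X}\def\Y{\bm Y}
\def\bH{\bm H}\def\bS{\bm S}\def\bPi{\bm\Pi}\def\gam{\bm\gamma}
\def\bv{\bm v}\def\e{\bm e}\def\f{\bm f}\def\g{\bm g}\def\w{\bm w}
\def\bphi{\bm\phi}\def\cI{\mathcal I}\def\cJ{\mathcal J}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Universal error bounds for matrix completion and extrapolation via kernel regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kronecker kernel matrix completion and extrapolation (KKMCEX) has a mean-square error (MSE) bound that holds for all kernels on a given sampling pattern, but whose worst-case bias is that of the zero estimate. The sharper bounds of random-design regression require the kernels to be fixed before the entries are drawn. This paper determines how many entries make a sharp bound hold for all kernels at once. For an $N\times L$ matrix, one random pattern with order $Nr_y\log r_x+Lr_x\log r_y$ entries serves all row and column kernels with at most $r_x$ and $r_y$ marginal degrees of freedom. Up to a factor close to one, the MSE then obeys the bound for a fully observed matrix with rescaled regularization and noise. Below this order, every pattern that covers at most a quarter of the matrix fails for some such kernels, whatever the estimator. Spectral-gap arguments need order $(N+L)r_xr_y$ entries. The analysis also covers kernels learned from the observed entries.
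\end{abstract}

\section{Introduction}
Matrix completion (MC) estimates a matrix from a subset of its entries~\cite{candes}. In recommender systems and sensor networks, those entries often come with features or graphs that indicate which rows and columns are alike~\cite{abernethy,kalofolias}. Gim\'enez-Febrer, Pag\`es-Zamora and Giannakis~\cite{source} encode this information in a row kernel and a column kernel, and run ridge regression with their Kronecker product. The resulting estimator, KKMCEX, has a closed form, and their main result~\cite[Thm.~2]{source} bounds its mean-square error (MSE).

That bound holds for all kernels on a given sampling pattern. This matters because kernels are often chosen after the pattern is known. A graph of users may be built from the items they have rated, and one sensing schedule may be reused for many signals. The bound, however, sees the kernel spectrum only through its largest eigenvalue. Unless every entry is observed, its worst-case bias equals that of the zero estimate.

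Much better bounds exist for a kernel that is fixed before a random sample is drawn. They are expressed through an effective dimension, and hold with high probability~\cite{hsu} or in expectation~\cite{mourtada}. The later analysis of KKMCEX in~\cite{gen} and the guarantees for inductive MC in~\cite{yangma} also take the side information as given in advance. Statements that are uniform over a class of matrices are available through the spectral gap of the pattern~\cite{heiman,bhojanapalli,chenli}, or through the max-norm~\cite{foygel}. For an $N\times N$ matrix and kernels with $r$ degrees of freedom, both routes need at least order $Nr^2$ entries (see Remark~1). To our knowledge, this is the best count that earlier work provides for all kernels at once.

The present paper shows that the right count is $Nr\log r$, and finds the corresponding order for all aspect ratios and unequal degrees of freedom. Above this threshold, almost every pattern gives an effective-dimension MSE bound for all kernels simultaneously, with leading constant close to one. Below it, every pattern admits kernels for which the worst-case bias of~\cite{source} is attained. The main step is to split each matrix in a Kronecker kernel ellipsoid into disjoint rectangles, whose sizes are summable when weighted by their squared max-norms. Each rectangle is then handled by entropic chaining, a technique from the study of restricted isometries~\cite{haviv,burstein}.

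Section II recalls KKMCEX and its known error bound. Section III defines universal sampling patterns, and Section IV gives the new bound and its converse. Section V applies them to kernels chosen after sampling, and Section VI concludes. Proofs are in the Appendix.

\noindent\textbf{Notation.} Vectors and matrices are set in bold lower and upper case. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\fro{\cdot}$ and $\|\cdot\|_*$, and $\preceq$ is the positive semidefinite order. The max-norm $\|\G\|_{\max}$ is the least value of $\max_{i,j}\|\bm x_i\|_2\|\bm y_j\|_2$ over all representations $\G_{i,j}=\bm x_i^T\bm y_j$. Eigenvalues are listed in ascending order, and logarithms are natural. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\section{Preliminaries}
Let $\F\in\mathbb R^{N\times L}$ be observed as $\M=P_\Omega(\F+\E)$. Here $\Omega$ is a pattern of $S\geq1$ entries, $P_\Omega$ zeroes the other entries, and $\E$ is noise. Put $p:=S/(NL)$, $\bv:=\vect(\F)$ and $\e:=\vect(\E)$. Let $\bS$ be the $S\times NL$ matrix that selects $\Omega$, and let $\bPi:=\bS^T\bS$.

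Given positive semidefinite kernel matrices $\K_x\in\mathbb R^{N\times N}$ and $\K_y\in\mathbb R^{L\times L}$, form $\K_z:=\K_y\otimes\K_x$. Denote its eigenvalues by $\sigma_1\le\dots\le\sigma_{NL}$, with orthonormal eigenvectors $\bm q_i$. For $\mu>0$, the KKMCEX estimate is
\begin{equation}\label{eq:est}
\hat\bv=\vect(\hat\F):=\K_z\bS^T(\bS\K_z\bS^T+\mu\I)^{-1}\bS\vect(\M).
\end{equation}
Unless stated otherwise, $\bv=\K_z\gam$, the noise has zero mean and covariance $\nu^2\I$, and $MSE:=\mathbb E_{\e}\|\hat\bv-\bv\|_2^2$. The error is governed by the residual of the regularized Nystr\"om approximation,
\begin{equation}\label{eq:R}
\R:=\K_z-\K_z\bS^T(\bS\K_z\bS^T+\mu\I)^{-1}\bS\K_z .
\end{equation}
The identity in the next lemma underlies the bias-variance decomposition of~\cite{source}.

\begin{lemma}\label{lem:basic}
The residual satisfies $\bm0\preceq\R\preceq\K_z$ and is nondecreasing in $\mu$. Moreover,
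\begin{align}
\hat\bv-\bv&=-\R\gam+\mu^{-1}\R\bPi\e,\label{eq:err}\\
MSE&\le\|\R\|_2\,\gam^T\R\gam+\frac{\nu^2}{\mu}\Tr(\R),\label{eq:basic}
\end{align}
where the two terms in \eqref{eq:basic} bound the bias $\|\R\gam\|_2^2$ and the variance, respectively.
\end{lemma}

Let $\tilde\gam$ hold the coordinates of $\gam$ in the eigenbasis of $\R$. For nonsingular $\K_z$ and Gaussian noise, \cite[Thm.~2]{source} states that
\begin{equation}\label{eq:old}
MSE\le\frac{\mu^2\sigma_{NL}^2}{(\sigma_{NL}+\mu)^2}\sum_{i=1}^S\tilde\gamma_i^2+\sigma_{NL}^2\sum_{i=S+1}^{NL}\tilde\gamma_i^2+\frac{S\nu^2\sigma_{NL}^2}{\mu^2}.
\end{equation}
Whenever $S<NL$, the maximum of the bias terms over unit vectors $\gam$ is $\sigma_{NL}^2$. This is also the worst-case error of $\hat\bv=\bm0$.

\section{Universal sampling for Kronecker kernels}
For $\lambda>0$, let $\bH_z:=\K_z(\K_z+\lambda\I)^{-1}$, and let $d_z(\lambda):=\Tr(\bH_z)$ be the effective dimension. A fully observed matrix with regularization $\lambda$ has residual $\lambda\bH_z$. We seek patterns on which $\mu=p\lambda$ does nearly as well for all kernels of limited complexity. Complexity is measured on each factor by the maximal marginal degrees of freedom of~\cite{bach}; see also~\cite{alaoui}.

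\noindent\textbf{Definition 1}. With $s_x:=\|\K_x\|_2$ and $s_y:=\|\K_y\|_2$, let
\begin{align*}
\bH_x&:=s_y\K_x(s_y\K_x+\lambda\I)^{-1}, & d_x(\lambda)&:=N\max_i(\bH_x)_{i,i},\\
\bH_y&:=s_x\K_y(s_x\K_y+\lambda\I)^{-1}, & d_y(\lambda)&:=L\max_j(\bH_y)_{j,j}.
\end{align*}
Fix real budgets $2\le r_x\le N$ and $2\le r_y\le L$. The triple $(\K_x,\K_y,\lambda)$ is \emph{admissible} if $d_x(\lambda)\le r_x$ and $d_y(\lambda)\le r_y$.

Both $d_x$ and $d_y$ decrease to zero as $\lambda$ grows. Hence every pair of kernels, of any rank, is admissible for all large enough $\lambda$.

\noindent\textbf{Definition 2}. For $0\le\delta<1$, a pattern is \emph{$(r_x,r_y,\delta)$-universal} if, for every admissible triple, the residual with $\mu=p\lambda$ satisfies
\begin{equation}\label{eq:univ}
\R\preceq\frac{\lambda}{1-\delta}\bH_z .
\end{equation}

The kernels can be eliminated from this requirement. Put $\ell_x:=r_x/N$ and $\ell_y:=r_y/L$. Let $\mathcal G$ be the set of $N\times L$ matrices with $\fro{\G}\le1$ that have two representations $\G_{i,j}=\bm x_i^T\bm y_j=\bar{\bm x}_i^T\bar{\bm y}_j$ with
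\begin{equation}\label{eq:class}
\max_i\|\bm x_i\|_2^2\le\ell_x,\quad\sum_j\|\bm y_j\|_2^2\le1,\qquad
\sum_i\|\bar{\bm x}_i\|_2^2\le1,\quad\max_j\|\bar{\bm y}_j\|_2^2\le\ell_y .
\end{equation}
These conditions bound a mixed factorization norm, of the kind used in~\cite{lee}, for both $\G$ and $\G^T$.

\begin{lemma}\label{lem:reduce}
Any pattern for which
\begin{equation}\label{eq:deltaO}
\delta_\Omega:=\sup_{\G\in\mathcal G}\Big(\fro{\G}^2-\frac1p\fro{P_\Omega(\G)}^2\Big)\le\delta<1
\end{equation}
is $(r_x,r_y,\delta)$-universal.
\end{lemma}

\noindent\textbf{Remark 1}. The spectral argument of~\cite{bhojanapalli} and~\cite[Lemma~4.4]{chenli} bounds $\delta_\Omega$ as follows. Since $\G_{i,j}^2=(\bm x_i\otimes\bar{\bm x}_i)^T(\bm y_j\otimes\bar{\bm y}_j)$, the matrix of squared entries has nuclear norm at most $\sqrt{\ell_x\ell_y}$. With $\bm B_\Omega$ the binary mask of $\Omega$, this gives
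\begin{equation}\label{eq:gap}
\delta_\Omega\le\sqrt{\ell_x\ell_y}\,\|p^{-1}\bm B_\Omega-\bm1\bm1^T\|_2 .
\end{equation}
The matrix on the right has squared Frobenius norm $NL(1-p)/p$ and rank at most $\min\{N,L\}$. Thus \eqref{eq:gap} cannot certify $\delta_\Omega<1$ for any pattern unless $S>(1-p)\max\{N,L\}r_xr_y$. Applying the max-norm guarantee of~\cite{foygel} to the whole matrix also costs at least order $(N+L)r_xr_y$ entries. Indeed, that count is proportional to $(N+L)NL\|\G\|_{\max}^2$, and the normalized indicator of an $(N/r_x)\times(L/r_y)$ block has $NL\|\G\|_{\max}^2=r_xr_y$.

\noindent\textbf{Remark 2}. Universality relies on the Kronecker structure. Suppose $p\le1/2$, and let $\w$ be the normalized indicator of the unobserved entries. The unstructured kernel $\w\w^T$ has at most two marginal degrees of freedom, yet every vector in its range vanishes on $\Omega$.

\section{KKMCEX error analysis}
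The following theorem is our main result.

\begin{theorem}\label{th:main}
There are absolute constants $C,c>0$ with the following property. Let $0<\delta\le1/2$ and
\begin{equation}\label{eq:size}
S\ge C\,\frac{\log(1/\delta)}{\delta^2}\Big(Nr_y\log\frac{r_x}{\delta}+Lr_x\log\frac{r_y}{\delta}\Big).
\end{equation}
Then a uniformly random pattern of $S$ entries is $(r_x,r_y,\delta)$-universal with probability at least
\begin{equation}\label{eq:prob}
1-2\exp\Big(-\frac{c\,\delta^3}{\log(1/\delta)}\,\frac{S}{r_xr_y}\Big).
\end{equation}
On a universal pattern, simultaneously for all admissible $(\K_x,\K_y,\lambda)$, all $0<\mu\le p\lambda$ and all $\gam$,
\begin{equation}\label{eq:new}
MSE\le\frac{\lambda^2\sigma_{NL}}{(1-\delta)^2(\sigma_{NL}+\lambda)}\sum_{i=1}^{NL}\frac{\sigma_i}{\sigma_i+\lambda}(\bm q_i^T\gam)^2+\frac{\nu^2\lambda\,d_z(\lambda)}{(1-\delta)\mu}.
\end{equation}
The first term may be replaced by $\lambda\gam^T\K_z\gam/(1-\delta)$.
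\end{theorem}

Since $\lambda$ can always be increased, \eqref{eq:new} applies to every pair of kernels and every $\mu$. The kernels may depend on $\Omega$ and on $\F$ in any way. Dependence on the noise is treated in Section V.

To compare with \eqref{eq:old}, take $\mu=p\lambda$. The worst-case bias bound and the variance bound of \eqref{eq:old} are multiplied, respectively, by
\begin{equation*}
\frac{\lambda^2}{(1-\delta)^2(\sigma_{NL}+\lambda)^2}
\qquad\text{and}\qquad
\frac{\lambda^2}{(1-\delta)\sigma_{NL}^2}\cdot\frac{d_z(\lambda)}{NL}.
\end{equation*}
Both factors are small in the regime $\lambda\ll\sigma_{NL}$, where the leading components are not shrunk away. The variance per entry is at most $\nu^2d_z(\lambda)/((1-\delta)S)$.

The two bias bounds can also be combined term by term. By \eqref{eq:univ} and the min-max theorem, the $i$th eigenvalue of $\R$ is at most $\lambda\sigma_i/((1-\delta)(\sigma_i+\lambda))$. The square of this number can replace the weight of $\tilde\gamma_i^2$ in \eqref{eq:old} whenever it is smaller.

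Apart from the factor $1/(1-\delta)$, the residual bound \eqref{eq:univ} cannot be lowered. On every pattern, constant kernels give $\R=\lambda\bH_z$ exactly. For any fixed kernels and a uniformly random pattern, \eqref{eq:Rform} and operator convexity of the inverse give $\mathbb E_\Omega\R\succeq\lambda\bH_z$.

The next theorem shows that the number of entries cannot be lowered either. Define
\begin{equation}
\Psi:=Nr_y\log r_x+Lr_x\log r_y .
\end{equation}

\begin{theorem}\label{th:lower}
Let $\Omega$ be any pattern with $S\le\min\{NL/4,\Psi/12\}$. There are rank-one orthogonal projectors $\K_x,\K_y$, whose diagonal entries are at most $\ell_x$ and $\ell_y$, and a unit vector $\gam$ such that $\K_z\gam=\gam$ and $\bS\gam=\bm0$. These kernels are admissible for all $\lambda>0$, and:
\begin{enumerate}
\item the bias of KKMCEX equals $\sigma_{NL}^2\|\gam\|_2^2=1$ for every $\mu$;
\item every estimator has MSE at least $1$ for one of the targets $\pm\K_z\gam$;
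\item $\Omega$ is not $(r_x,r_y,\delta)$-universal for any $\delta<1$.
\end{enumerate}
\end{theorem}

The full pattern is always universal, and $\Psi\ge r_xr_y$. Theorems~\ref{th:main} and~\ref{th:lower} therefore show that, for fixed $\delta\in(0,1/2]$, the smallest universal pattern has
\begin{equation}\label{eq:threshold}
\Theta\big(\min\{NL,\;Nr_y\log r_x+Lr_x\log r_y\}\big)
\end{equation}
entries. The implied constants depend only on $\delta$.

\noindent\textbf{Remark 3}. The obstruction in Theorem~\ref{th:lower} is an unobserved block. It is found by the counting argument of K\H{o}v\'ari, S\'os and Tur\'an~\cite{kst}, and counts of the form $\Psi$ are familiar from dispersers~\cite{rt}. Theorem~\ref{th:main} says that serving all admissible kernels costs only a constant factor more than meeting every $(N/r_x)\times(L/r_y)$ block.

\noindent\textbf{Remark 4}. Kernels fixed in advance need fewer entries. For projectors with diagonals at most $\ell_x$ and $\ell_y$, the matrix Chernoff bound~\cite{tropp} gives \eqref{eq:univ} from $\mathcal O(\delta^{-2}r_xr_y\log(r_xr_y))$ random entries. Theorem~\ref{th:main} does not improve that count, and Theorem~\ref{th:lower} shows that it does not extend to kernels that depend on the pattern.

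\section{Choosing the kernel matrices after sampling}
We now specialize Theorem~\ref{th:main} to the usual kernel constructions, and then allow the kernels to depend on the noisy observations.

\subsection{Kernels from features or graphs}
For a linear kernel $\K_x=\X\X^T$, the matrix $\bH_x$ is dominated by the projector onto the range of $\X$. Hence, for all $\lambda$, $d_x(\lambda)$ is at most $N$ times the largest leverage score of $\X$, which is the rank of $\X$ times its coherence. One universal pattern thus serves all feature matrices within the budgets. Without noise, letting $\mu=p\lambda\to0$ in \eqref{eq:new} gives exact recovery.

For a Laplacian kernel on a vertex-transitive graph, $\bH_x$ has constant diagonal, so $d_x(\lambda)=\Tr(\bH_x)$. If the $k$th largest eigenvalue decays as $k^{-\beta}$ with $\beta>1$, this trace is $\mathcal O(\lambda^{-1/\beta})$. Accordingly, for $\beta\ge1$, let $\mathcal K_\beta$ consist of the kernel pairs with $\max\{d_x(\lambda),d_y(\lambda)\}\le\lambda^{-1/\beta}$ for all $\lambda>0$.

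\begin{corollary}\label{cor:rate}
There are absolute constants $C',c'>0$ with the following property. Let $N=L$, $\nu=0$ and $\bar S:=S/N\in[C',N/4]$. With probability at least $1-2\exp(-c'\log^2N)$ over a uniformly random pattern, KKMCEX with a single value of $\mu$ satisfies
\begin{equation*}
\|\hat\bv-\bv\|_2^2\le2\Big(\frac{C'\log\bar S}{\bar S}\Big)^{\beta}
\end{equation*}
for all pairs in $\mathcal K_\beta$ and all targets with $\gam^T\K_z\gam\le1$. Conversely, for every pattern of $S$ entries there is a pair in $\mathcal K_\beta$ for which every estimator has squared error at least $(\log\bar S/(12\bar S))^\beta$ on some such target.
\end{corollary}

The certificate \eqref{eq:gap} allows budgets of order at most $\sqrt{\bar S}$, and leads to the rate $\bar S^{-\beta/2}$. Corollary~\ref{cor:rate} doubles the exponent and identifies the logarithmic factor.

\subsection{Kernels learned from the observed entries}
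If the kernels are computed from $\M$, the variance calculation behind \eqref{eq:old} and \eqref{eq:new} no longer applies. The matrix inequality \eqref{eq:univ} still does, and it gives a bound for each realization of the noise.

\begin{corollary}\label{cor:data}
Let $\Omega$ be $(r_x,r_y,\delta)$-universal, and let $\F$ and $\E$ be arbitrary. For every admissible triple, with $\mu=p\lambda$, and every matrix $\F_0$ with $\vect(\F_0)=\K_z\gam$,
\begin{equation*}
\fro{\hat\F-\F}\le\fro{\F-\F_0}+\sqrt{\frac{\lambda\gam^T\K_z\gam}{1-\delta}}+\frac{\sqrt{\min\{r_x,r_y\}}}{(1-\delta)p}\,\|P_\Omega(\F-\F_0+\E)\|_2 .
\end{equation*}
\end{corollary}

Admissibility can be checked from the kernels alone. Any procedure may therefore be used to select the kernels and $\lambda$, with no splitting of the sample.

\section{Conclusions}
We have found the order \eqref{eq:threshold} of the number of entries at which one pattern gives KKMCEX an effective-dimension error bound for all kernels of a given complexity. Almost every pattern above this order does so, and none below it does. Two questions remain. The dependence on $\delta$ in \eqref{eq:size} is not shown to be optimal. Also, the proof is probabilistic, and gives neither an explicit pattern nor an efficient test of universality at the optimal size.

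\appendix
\subsection{Proof of Lemma~\ref{lem:basic}}
Let $\A:=\K_z^{1/2}\bPi\K_z^{1/2}+\mu\I$. Then $\K_z^{1/2}\bS^T(\bS\K_z\bS^T+\mu\I)^{-1}=\A^{-1}\K_z^{1/2}\bS^T$. Substitution in \eqref{eq:R} gives
\begin{equation}\label{eq:Rform}
\R=\K_z^{1/2}\big(\I-\A^{-1}(\A-\mu\I)\big)\K_z^{1/2}=\mu\K_z^{1/2}\A^{-1}\K_z^{1/2}\succeq\bm0 .
\end{equation}
The bound $\R\preceq\K_z$ and the monotonicity in $\mu$ follow directly from \eqref{eq:R}. The same substitution gives $\hat\bv=\mu^{-1}\R\bPi(\bv+\e)$ and $\mu^{-1}\R\bPi\K_z=\K_z-\R$, which prove \eqref{eq:err}. Therefore
\begin{equation*}
MSE=\|\R\gam\|_2^2+\nu^2\mu^{-2}\Tr(\R\bPi\R).
\end{equation*}
Now \eqref{eq:basic} follows from $\R^2\preceq\|\R\|_2\R$ and
$\R\bPi\R=\mu^2\K_z^{1/2}\A^{-1}(\A-\mu\I)\A^{-1}\K_z^{1/2}\preceq\mu\R$.

\subsection{Proof of Lemma~\ref{lem:reduce}}
Fix an admissible triple. The matrices $\bH_z$, $\I\otimes\bH_x$ and $\bH_y\otimes\I$ are all diagonal in a product eigenbasis of $\K_y$ and $\K_x$. Since $t\mapsto t/(t+\lambda)$ is increasing, comparing eigenvalues gives
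\begin{equation}\label{eq:dom}
\bH_z\preceq\I\otimes\bH_x,\qquad\bH_z\preceq\bH_y\otimes\I,\qquad\bH_z\preceq\I .
\end{equation}
Let $\vect(\G)=\bH_z^{1/2}\w$ with $\|\w\|_2=1$. Then $\fro{\G}\le1$. Working in the common eigenbasis, \eqref{eq:dom} also gives $\G=\bH_x^{1/2}\Y^T=\bar\X\bH_y^{1/2}$ for some $\Y,\bar\X$ of Frobenius norm at most one. The squared row norms of $\bH_x^{1/2}$ are the diagonal entries of $\bH_x$, so they are at most $\ell_x$. Likewise, those of $\bH_y^{1/2}$ are at most $\ell_y$.

Thus $\G\in\mathcal G$, and \eqref{eq:deltaO} implies $\bH_z^{1/2}(\I-p^{-1}\bPi)\bH_z^{1/2}\preceq\delta\I$. Multiplying on both sides by $(\K_z+\lambda\I)^{1/2}$ yields
\begin{equation*}
\K_z-p^{-1}\K_z^{1/2}\bPi\K_z^{1/2}\preceq\delta(\K_z+\lambda\I).
\end{equation*}
For $\mu=p\lambda$, this says that $\A\succeq p(1-\delta)(\K_z+\lambda\I)$. Inserting it in \eqref{eq:Rform} proves \eqref{eq:univ}.

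\subsection{Proof of Theorem~\ref{th:main}}
We first prove a sampling inequality on one rectangle (Lemmas~\ref{lem:net}--\ref{lem:rect}). We then split the matrices in $\mathcal G$ into rectangles (Lemma~\ref{lem:layers}) and add up the contributions.

The first part builds on known ideas. Nets are obtained by Maurey's empirical method, as in~\cite{rv}, and each coordinate is resolved only near its own scale, as in~\cite{haviv}. The use of a convex penalty in chaining is developed in~\cite{vanhandel}, and offset symmetrization in~\cite{liang}. Burstein, Iosevich and Krause~\cite{burstein} used an entropic argument to remove a logarithm from the restricted isometry bound of~\cite{haviv}. Lemma~\ref{lem:offset} is a saving of the same kind for convex hulls, and we claim no novelty for that principle. We prove it in the form needed here.

Throughout Lemmas~\ref{lem:net}--\ref{lem:offset}, $\mathcal A\subset[-1,1]^n$ is a finite nonempty set with $\log|\mathcal A|\le h$, where $h\ge1$. For a distribution $\pi$ on $\mathcal A$, let $\f_\pi$ be its mean. Write $\KL$ for relative entropy, and put
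\begin{equation*}
q:=2+\log(1+n/h),\qquad|\f|_q:=\Big(\frac1n\sum_{z=1}^n|f_z|^q\Big)^{1/q},\qquad t_s:=2^{-s}\quad(s\in\mathbb Z).
\end{equation*}

\begin{lemma}\label{lem:net}
Let $\rho$ be a distribution on $\mathcal A$, let $\Delta\ge0$, and let $0<t\le1$. The set $\{\f_\pi:\KL(\pi\|\rho)\le\Delta\}$ has a $t$-net in $|\cdot|_q$ with at most $4\exp(34q\Delta/t^2)$ points.
\end{lemma}
\begin{proof}
Let $k:=\lceil16q/t^2\rceil\le17q/t^2$, and let $\bar\f$ be the average of $k$ independent draws from $\pi$. By Hoeffding's lemma, each coordinate $X$ of $\bar\f-\f_\pi$ has $\mathbb Ee^{\pm\vartheta X}\le e^{\vartheta^2/(2k)}$. The inequality $|X|^q\le(q/(e\vartheta))^qe^{\vartheta|X|}$ with $\vartheta=\sqrt{qk}$ then gives
$\mathbb E|X|^q\le2e^{-q/2}(q/k)^{q/2}\le(t/4)^q$.
By Markov's inequality, the event $|\bar\f-\f_\pi|_q\le t/2$ has probability at least $1/2$.

Let $b$ be the probability of the same event when the draws come from $\rho$. If $\KL(\pi\|\rho)\le\Delta$, the data-processing inequality gives $k\Delta\ge\frac12\log(1/b)-\log2$. Hence $b\ge e^{-2k\Delta}/4$. For points $\f_\pi$ at mutual distance greater than $t$ these events are disjoint, so there are at most $4e^{2k\Delta}$ such points. A maximal family of them is a $t$-net.
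\end{proof}

\begin{lemma}\label{lem:chain}
There are sets $\mathcal N(s,\g,m)\subset\mathbb R^n$ of size at most $e^{138m}$, indexed by integers $s,m\ge1$ and vectors $\g$, with the following property. For every $\f\in\operatorname{conv}\mathcal A$ there are integers $m_s\ge1$ and vectors $\g_0=\bm0$, $\g_s\in\mathcal N(s,\g_{s-1},m_s)$ such that
\begin{equation}\label{eq:chain}
|\f-\g_s|_q\le t_s\quad(s\ge0),\qquad\sum_{s\ge1}t_s^2m_s\le5qh .
\end{equation}
\end{lemma}
\begin{proof}
Let $\pi_0$ be uniform on $\mathcal A$. The set $\mathcal C(s,\g):=\{\pi:|\f_\pi-\g|_q\le2t_{s-1}\}$ is convex and compact. If it is empty, let $\mathcal N(s,\g,m)$ be empty. Otherwise, let $\rho=\rho(s,\g)$ minimize $\KL(\cdot\|\pi_0)$ on it. Csisz\'ar's Pythagorean inequality~\cite{csiszar} states that
\begin{equation}\label{eq:pyth}
\KL(\pi\|\rho)\le\KL(\pi\|\pi_0)-\KL(\rho\|\pi_0)\qquad\text{for all }\pi\in\mathcal C(s,\g).
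\end{equation}
Let $\mathcal N(s,\g,m)$ be a $t_{s+1}$-net of $\{\f_\pi:\KL(\pi\|\rho)\le mt_s^2/q\}$. By Lemma~\ref{lem:net}, it can be chosen with at most $4e^{136m}\le e^{138m}$ points.

Now fix $\f$, and define $\psi(t):=\min\{\KL(\pi\|\pi_0):|\f_\pi-\f|_q\le t\}$. This function is nonincreasing and takes values in $[0,h]$. Suppose $|\f-\g_{s-1}|_q\le t_{s-1}$, which holds for $s=1$. Let $\pi_s$ attain $\psi(t_{s+1})$, and let $\rho_s:=\rho(s,\g_{s-1})$. The triangle inequality gives $\pi_s\in\mathcal C(s,\g_{s-1})$ and $|\f_{\rho_s}-\f|_q\le3t_{s-1}\le t_{s-3}$. By \eqref{eq:pyth},
\begin{equation*}
\KL(\pi_s\|\rho_s)\le\Delta_s:=\psi(t_{s+1})-\psi(t_{s-3}).
\end{equation*}
Take $m_s:=1+\lfloor q\Delta_s/t_s^2\rfloor$, and choose $\g_s\in\mathcal N(s,\g_{s-1},m_s)$ within $t_{s+1}$ of $\f_{\pi_s}$. Then $|\f-\g_s|_q\le t_s$. The $\Delta_s$ telescope to a sum of at most $4h$. Hence $\sum_st_s^2m_s\le1/3+4qh\le5qh$.
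\end{proof}

\begin{lemma}\label{lem:offset}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, let $0<\eta\le1/2$, and put $\Lambda:=\eta^{-1}\log(1/\eta)$. There is an absolute constant $C_1$ such that, for each $u\ge0$, with probability at least $1-e^{-u}$,
\begin{equation*}
Z:=\sup_{\f\in\operatorname{conv}\mathcal A}\sum_{z}(\varepsilon_z-\eta)f_z^2\le C_1\Lambda(qh+u).
\end{equation*}
\end{lemma}
\begin{proof}
Let $T$ be the least positive integer with $nt_T^2\le h$, so that $T\le q$. Attach to each $\f$ a chain from Lemma~\ref{lem:chain}. This choice does not involve the signs.

\emph{Clipping.} Let $\w_0=\bm0$. Obtain $\w_s-\w_{s-1}$ by clipping each coordinate of $\g_s-\g_{s-1}$ to $[-9t_s,9t_s]$. Then
\begin{equation}\label{eq:clip}
|w_{k,z}-w_{s,z}|\le9t_s\qquad(k\ge s\ge0).
\end{equation}
By \eqref{eq:chain} and Markov's inequality, for each $s$ at most $n3^{-q}\le h$ coordinates have $|f_z-g_{s,z}|>3t_s$. If this happens for no $s\le T$, coordinate $z$ is not clipped up to step $T$, and $|f_z-w_{T,z}|\le3t_T$. On the other coordinates, which number at most $Th$, we have $|f_z-w_{T,z}|\le10$. Therefore
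\begin{equation}\label{eq:wT}
\|\f-\w_T\|_2^2\le9h+100Th\le109qh .
\end{equation}

\emph{Stopping.} Let $s(z)$ be the first $s\in\{1,\dots,T\}$ with $|w_{s,z}|\ge18t_s$, or $\infty$ if there is none. If $s(z)=s$ is finite, then $|w_{s-1,z}|<36t_s$, and so $|w_{s,z}|\le45t_s$. With \eqref{eq:clip}, this gives
\begin{equation}\label{eq:scale}
9t_{s(z)}\le|w_{k,z}|\le54t_{s(z)}\qquad(k\ge s(z)).
\end{equation}
Put $D:=\lceil\log_2(16/\eta)\rceil$. For $0\le k\le T$, define
\begin{equation*}
\phi_{k,z}:=\begin{cases}w_{\min\{k,\,s(z)+D\},\,z}&\text{if }s(z)\le k,\\0&\text{otherwise.}\end{cases}
\end{equation*}
The vector $\bphi_k$ is determined by $\g_1,\dots,\g_k$. Write $\bphi:=\bphi_T$.

If $s(z)$ is finite, \eqref{eq:clip} and \eqref{eq:scale} give $|\phi_z-w_{T,z}|\le9t_{s(z)+D}\le\eta|\phi_z|/16$. Otherwise $|\phi_z-w_{T,z}|\le18t_T$. With \eqref{eq:wT}, we obtain $\|\f-\bphi\|_2\le\eta\|\bphi\|_2/16+b$, where $b^2\lesssim qh$. Consequently,
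\begin{equation*}
\sum_z|f_z^2-\phi_z^2|\le2\|\bphi\|_2\|\f-\bphi\|_2+\|\f-\bphi\|_2^2
\le\Big(\frac\eta4+\frac{\eta^2}{128}\Big)\|\bphi\|_2^2+\Big(\frac8\eta+2\Big)b^2 .
\end{equation*}
Since $|\varepsilon_z-\eta|\le3/2$, it follows that
\begin{equation}\label{eq:replace}
\sum_z(\varepsilon_z-\eta)f_z^2\le\sum_z\varepsilon_z\phi_z^2-\frac\eta2\|\bphi\|_2^2+\mathcal O(qh/\eta).
\end{equation}

\emph{Union bound.} Let $\bm\zeta_k$ have entries $\phi_{k,z}^2-\phi_{k-1,z}^2$. Such an entry vanishes unless $s(z)\le k\le s(z)+D$. Its modulus is at most $(45t_k)^2$ when $k=s(z)$, and at most $9t_k\cdot108t_{s(z)}$ afterwards. By \eqref{eq:scale}, both values are at most $225t_k|\phi_z|$. Hence
\begin{equation}\label{eq:incr}
\sum_{k=1}^Tt_k^{-2}\|\bm\zeta_k\|_2^2\le225^2(D+1)\|\bphi\|_2^2 .
\end{equation}
Put $M_k:=m_1+\dots+m_k$. For given $m_1,\dots,m_k$, there are at most $e^{138M_k}$ possible vectors $\bm\zeta_k$. By Hoeffding's inequality, each of them violates
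\begin{equation}\label{eq:hoef}
\bm\varepsilon^T\bm\zeta_k\le\|\bm\zeta_k\|_2\sqrt{2(140M_k+u)}
\end{equation}
with probability at most $e^{-140M_k-u}$. The total failure probability is at most $e^{-u}\sum_{k\ge1}(\sum_{m\ge1}e^{-2m})^k\le e^{-u}$.

Suppose that no failure occurs. By \eqref{eq:chain}, $\sum_kt_k^2M_k\le\frac43\sum_st_s^2m_s\lesssim qh$. The Cauchy--Schwarz inequality, \eqref{eq:incr} and \eqref{eq:hoef} then give, for all $\f$,
\begin{equation*}
\sum_z\varepsilon_z\phi_z^2=\sum_{k=1}^T\bm\varepsilon^T\bm\zeta_k\lesssim\|\bphi\|_2\sqrt{D(qh+u)} .
\end{equation*}
The left side is therefore at most $\frac\eta2\|\bphi\|_2^2+\mathcal O(D(qh+u)/\eta)$. Substituting in \eqref{eq:replace} and using $D\lesssim\log(1/\eta)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rect}
Let $\Omega$ contain each entry independently with probability $p$. Fix a nonempty rectangle $\cI\times\cJ$, numbers $\alpha\ge e$ and $u\ge0$, and $\eta,\Lambda$ as in Lemma~\ref{lem:offset}. With probability at least $1-e^{-u}$, every $\G$ supported on $\cI\times\cJ$ satisfies
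\begin{equation*}
(1-2\eta)p\fro{\G}^2-\fro{P_\Omega(\G)}^2\lesssim\Lambda\|\G\|_{\max}^2\Big((|\cI|+|\cJ|)\log\alpha+\frac{p|\cI||\cJ|}{\alpha}+u\Big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the set of rank-one sign matrices on $\cI\times\cJ$, and let $h:=|\cI|+|\cJ|$. Grothendieck's inequality, whose constant is less than $2$, states that a matrix of max-norm at most $1/2$ lies in $\operatorname{conv}\mathcal A$~\cite{krivine,srebro}. Let $\xi_z$ be the indicator of $z\in\Omega$. By homogeneity, it suffices to bound
\begin{equation*}
Y:=\sup_{\f\in\operatorname{conv}\mathcal A}\sum_{z\in\cI\times\cJ}\big((1-2\eta)p-\xi_z\big)f_z^2 .
\end{equation*}
For an independent copy $\xi'$, we have
\begin{equation*}
(1-2\eta)\xi_z'-\xi_z=(1-\eta)(\xi_z'-\xi_z)-\eta(\xi_z'+\xi_z)\le(1-\eta)\big(\xi_z'-\xi_z-\eta|\xi_z'-\xi_z|\big).
\end{equation*}
Condition on the set of coordinates where $\xi_z'\ne\xi_z$, and call its size $n$. On this set, the differences $\xi_z'-\xi_z$ are independent uniform signs. Let $Z$ be the corresponding supremum in Lemma~\ref{lem:offset}, with $Z=0$ if $n=0$. It is nonnegative because $\bm0\in\operatorname{conv}\mathcal A$. Hence $Y\le\mathbb E_{\xi'}Z$.

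Put $B:=2C_1\Lambda$. Integrating the tail in Lemma~\ref{lem:offset} bounds the conditional expectation of $e^{Z/B}$ by $2e^{qh/2}$. Since $1+x\le\alpha e^{x/\alpha}$ for $x\geq0$, we have $qh\le2h+h\log\alpha+n/\alpha$. Also, $n$ is binomial with mean at most $2p|\cI||\cJ|$, so $\mathbb Ee^{n/(2\alpha)}\le\exp(2p|\cI||\cJ|/\alpha)$. By Jensen's inequality,
\begin{equation*}
\mathbb Ee^{Y/B}\le\mathbb Ee^{Z/B}\le2\exp\Big(h+\frac h2\log\alpha+\frac{2p|\cI||\cJ|}{\alpha}\Big).
\end{equation*}
Markov's inequality completes the proof.
\end{proof}

The next lemma uses both representations in \eqref{eq:class}. It is the step that turns the product $r_xr_y$ of Remark~1 into a sum.

\begin{lemma}\label{lem:layers}
Let $\G\in\mathcal G$ and $\eta>0$. There are finitely many disjoint rectangles $\cI_m\times\cJ_m$, and numbers $\tau_m$, such that the restrictions $\G_m$ of $\G$ to the rectangles satisfy $\|\G_m\|_{\max}\le\tau_m$ and $\sum_m\fro{\G_m}^2\ge\fro{\G}^2-\eta$. Moreover,
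\begin{equation}\label{eq:layers}
\sum_m\tau_m^2|\cI_m|\lesssim\ell_y,\qquad\sum_m\tau_m^2|\cJ_m|\lesssim\ell_x,\qquad\sum_m\tau_m^2\lesssim\frac{\ell_x\ell_y}{\eta}.
\end{equation}
\end{lemma}
\begin{proof}
Set $a_i:=\sqrt{\ell_y}\|\bar{\bm x}_i\|_2$ and $b_j:=\sqrt{\ell_x}\|\bm y_j\|_2$. Then $\sum_ia_i^2\le\ell_y$ and $\sum_jb_j^2\le\ell_x$. By \eqref{eq:class}, the restriction of $\G$ to any rectangle $\cI\times\cJ$ has max-norm at most
\begin{equation}\label{eq:minmax}
\min\Big\{\max_{i\in\cI}a_i,\;\max_{j\in\cJ}b_j\Big\}.
\end{equation}
For $k\ge0$, define
\begin{equation*}
\chi_k:=2^{-k}\sqrt{\ell_x\ell_y/\eta},\qquad\mathcal U_k:=\{i:a_i>\chi_k\},\qquad\mathcal V_k:=\{j:b_j>\chi_k\}.
\end{equation*}
The rectangles $\mathcal U_k\times\mathcal V_k$ are nested and eventually constant. By \eqref{eq:minmax}, $\G$ vanishes outside their union. Each row of $\G$ has squared norm at most $\ell_x$, and $|\mathcal U_0|\le\ell_y/\chi_0^2=\eta/\ell_x$. Discarding $\mathcal U_0\times\mathcal V_0$ therefore loses at most $\eta$ of the squared norm.

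For $k\ge1$, the difference between the $k$th rectangle and the previous one is the disjoint union of
\begin{equation*}
(\mathcal U_k\setminus\mathcal U_{k-1})\times\mathcal V_k\qquad\text{and}\qquad\mathcal U_{k-1}\times(\mathcal V_k\setminus\mathcal V_{k-1}).
\end{equation*}
Keep those that are nonempty. On the first we have $a_i\le2\chi_k$, and on the second $b_j\le2\chi_k$. By \eqref{eq:minmax}, we may assign $\tau_m=2\chi_k$ to both. Finally,
\begin{equation*}
\sum_k\chi_k^2|\mathcal U_k|=\sum_i\sum_{k:\chi_k<a_i}\chi_k^2\le\frac43\sum_ia_i^2\le\frac43\ell_y .
\end{equation*}
In the same way, $\sum_k\chi_k^2|\mathcal V_k|\le\frac43\ell_x$. Together with $\sum_{k\ge1}\chi_k^2=\ell_x\ell_y/(3\eta)$, this proves \eqref{eq:layers}.
\end{proof}

We can now prove the theorem. First let $\Omega$ contain each entry independently with probability $p=S/(NL)$. Put $\eta:=\delta/4$ and $r:=\min\{r_x,r_y\}$. For a number $\theta\in(0,\eta]$ to be chosen, set
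\begin{equation*}
\alpha:=\frac r\theta,\qquad\omega_x:=\frac{\eta}{r_x},\qquad\omega_y:=\frac{\eta}{r_y},\qquad u_0:=\frac{\theta\eta S}{r_xr_y}=\frac{\theta\eta p}{\ell_x\ell_y}.
\end{equation*}
Apply Lemma~\ref{lem:rect} to every nonempty rectangle, with
\begin{equation*}
u=u_0+|\cI|\log(1/\omega_x)+\omega_xN+|\cJ|\log(1/\omega_y)+\omega_yL .
\end{equation*}
We have $\sum_{\cI}\omega_x^{|\cI|}\le e^{\omega_xN}$, and likewise for $\cJ$. Hence all these inequalities hold together with probability at least $1-e^{-u_0}$.

On this event, take any $\G\in\mathcal G$, and add the inequalities for the matrices $\G_m$ of Lemma~\ref{lem:layers}. From \eqref{eq:layers},
\begin{align*}
\sum_m\tau_m^2\,\frac{p|\cI_m||\cJ_m|}{\alpha}&\lesssim\frac p\alpha\min\{L\ell_y,N\ell_x\}=\theta p,\\
\sum_m\tau_m^2(u_0+\omega_xN+\omega_yL)&\lesssim\theta p+\ell_y+\ell_x,\\
\sum_m\tau_m^2\Big(|\cI_m|\log\frac{\alpha}{\omega_x}+|\cJ_m|\log\frac{\alpha}{\omega_y}\Big)&\lesssim\ell_y\log\frac{r_x}{\theta}+\ell_x\log\frac{r_y}{\theta}.
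\end{align*}
Since the rectangles are disjoint, there is an absolute constant $C_2\ge1$ such that
\begin{equation}\label{eq:sum}
(1-2\eta)p\big(\fro{\G}^2-\eta\big)-\fro{P_\Omega(\G)}^2\le C_2\Lambda\Big(\theta p+\ell_y\log\frac{r_x}{\theta}+\ell_x\log\frac{r_y}{\theta}\Big).
\end{equation}
Choose $\theta:=\eta/(2C_2\Lambda)$, which has order $\delta^2/\log(1/\delta)$. For $C$ large enough, dividing \eqref{eq:size} by $NL$ shows that the two logarithmic terms in \eqref{eq:sum} add up to at most $\theta p$. The right side of \eqref{eq:sum} is then at most $\eta p$. As $\fro{\G}\le1$, we conclude that
\begin{equation}\label{eq:event}
\fro{\G}^2-p^{-1}\fro{P_\Omega(\G)}^2\le4\eta=\delta\qquad\text{for all }\G\in\mathcal G .
\end{equation}

It remains to pass to patterns of exactly $S$ entries. With $p$ held fixed, \eqref{eq:event} is preserved when entries are added. A binomial variable with integer mean has that mean as a median~\cite{jogdeo}, so $|\Omega|\le S$ with probability at least $1/2$. Conditionally on this, adding uniformly chosen entries until there are $S$ produces a uniformly random pattern. Such a pattern therefore violates \eqref{eq:event} with probability at most $2e^{-u_0}$. Lemma~\ref{lem:reduce} now gives universality with the probability in \eqref{eq:prob}.

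Finally, by the monotonicity in Lemma~\ref{lem:basic}, \eqref{eq:univ} holds for every $\mu\le p\lambda$. Substituting it in \eqref{eq:basic} gives \eqref{eq:new}. Using $\|\R\|_2\le\lambda/(1-\delta)$ and $\R\preceq\K_z$ instead gives the alternative bias bound.

\subsection{Proof of Theorem~\ref{th:lower}}
After transposing if necessary, assume that $Nr_y\log r_x\ge\Psi/2$. Then $6pL/r_y\le\log r_x$. Let $b:=\lceil L/r_y\rceil$, so that $b-1\le L/2$ and $b\le2L/r_y$. Draw a uniformly random set $\cJ$ of $b$ columns. A row with $S_i$ observed entries has none of them in $\cJ$ with probability
\begin{equation*}
\prod_{k=0}^{b-1}\Big(1-\frac{S_i}{L-k}\Big)_+\ge\Big(1-\frac{2S_i}{L}\Big)_+^b ,
\end{equation*}
where $(\cdot)_+$ is the positive part. The right side is convex in $S_i$, and the $S_i$ have average $pL$. Since $1-2p\ge e^{-3p}$ for $p\le1/4$, the expected number of such rows is at least
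\begin{equation*}
N(1-2p)^b\ge Ne^{-6pL/r_y}\ge N/r_x .
\end{equation*}
Hence there is an unobserved rectangle $\cI\times\cJ$ with $|\cI|\ge N/r_x$ and $|\cJ|\ge L/r_y$.

Let $\bm a$ and $\bm b$ be the indicators of $\cI$ and $\cJ$, scaled to unit norm. Take $\K_x=\bm a\bm a^T$, $\K_y=\bm b\bm b^T$ and $\gam=\bm b\otimes\bm a$. The diagonal bounds hold, $\K_z\gam=\gam$, and $\bS\gam=\bm0$. The kernels are admissible for all $\lambda$, because $\bH_x=\K_x/(1+\lambda)$ and $\bH_y=\K_y/(1+\lambda)$.

By \eqref{eq:R}, $\R\gam=\gam$, which proves 1). The targets $\pm\gam$ produce identically distributed observations, and $\|\w-\gam\|_2^2+\|\w+\gam\|_2^2\ge2$ for all $\w$. This proves 2). Lastly, \eqref{eq:univ} would give $1\le\lambda/(1-\delta)$, which fails for small $\lambda$. This proves 3).

\subsection{Proof of Corollary~\ref{cor:rate}}
For the upper bound, take $\delta=1/2$ and $r_x=r_y=r:=c_1\bar S/\log\bar S$. If the absolute constant $c_1$ is small and $C'\geq1/c_1$ is large, then $2\le r\le N$ and \eqref{eq:size} holds. Moreover,
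$S/r^2=N\log^2\bar S/(c_1^2\bar S)\ge\log^2N$,
because $x/\log^2x$ increases for $x\ge e^2$. This gives the stated probability. Every pair in $\mathcal K_\beta$ is admissible at $\lambda=r^{-\beta}$. With $\mu=p\lambda$, the last assertion of Theorem~\ref{th:main} bounds the error by $2r^{-\beta}$.

For the lower bound, take $r_x=r_y=r:=12\bar S/\log\bar S$. For $C'$ large we have $\sqrt{\bar S}\le r\le N$, so $\Psi/12=Nr(\log r)/6\ge S$. Take the kernels from the proof of Theorem~\ref{th:lower}, and multiply $\K_x$ by $\sigma:=r^{-\beta}$. The resulting pair is in $\mathcal K_\beta$, since
\begin{equation*}
\max\{d_x(\lambda),d_y(\lambda)\}\le\frac{r\sigma}{\sigma+\lambda}\le r\Big(\frac\sigma\lambda\Big)^{1/\beta}=\lambda^{-1/\beta}.
\end{equation*}
The targets $\pm\sqrt\sigma\,\bm b\otimes\bm a$ have $\gam^T\K_z\gam=1$ and vanish on $\Omega$. Every estimator therefore has squared error at least $\sigma$ on one of them.

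\subsection{Proof of Corollary~\ref{cor:data}}
Let $\W:=P_\Omega(\F-\F_0+\E)$ and $\w:=\vect(\W)$. Applying the algebraic identity \eqref{eq:err} with target $\F_0$ gives $\vect(\hat\F-\F_0)=-\R\gam+\mu^{-1}\R\w$. As before, $\|\R\gam\|_2^2\le\lambda\gam^T\K_z\gam/(1-\delta)$. By \eqref{eq:univ},
\begin{equation*}
\|\R\w\|_2^2\le\|\R\|_2\,\w^T\R\w\le\frac{\lambda^2}{(1-\delta)^2}\,\w^T\bH_z\w .
\end{equation*}
From \eqref{eq:dom}, $\w^T\bH_z\w\le\Tr(\W^T\bH_x\W)\le\Tr(\bH_x)\|\W\|_2^2\le r_x\|\W\|_2^2$. The same argument gives the bound with $r_y$. The claim follows from $\mu=p\lambda$ and the triangle inequality.

\end{document}
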